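# On The Best Exponent In Annealed Subset Search For Robust Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chakraborty and Chaudhuri studied two annealed searches, of Gibbs and Metropolis type, for an optimal $l$-subset of $n$ data points. They allowed general weight functions whose stationary distributions have summable increments. They proved convergence when $\sum_k \exp(-l\Delta_k)=\infty$, where $\Delta_k$ is the largest change of the $k$-th log weight under one exchange. We show that $l$ can be replaced by $\lfloor l/2\rfloor$ under the same assumptions on the weights, and that no smaller exponent works when $n\ge 2l$. This holds for arbitrary criteria on all $l$-tuples and for symmetric criteria on tuples of distinct indices. The weights need be neither exponential nor monotone in time. We then allow the first $N$ increments to have sum $O(N^\alpha)$, $0\le\alpha\le1$, and assume that $\Delta_k\le c^{-1}\log(k+1)$ on a set of iterations of positive density. For the Gibbs search on all tuples with $n\ge2l$, the critical value of $c$ is $\max\{\lfloor l/2\rfloor,(l-1)/(2-\alpha)\}$. For half-space depth with data in general position and summable increments, the exponent $1$ suffices in every dimension $d\ge3$.

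**Keywords:** Dirichlet form; Gibbs sampler; Half-space depth; MCD estimator; Non-homogeneous Markov chains; Simulated annealing; Strong ergodicity.

## 1 Introduction: Annealed Search For Robust Estimates

The minimum covariance determinant (MCD) estimate, least median of squares regression and Tukey's half-space depth are all computed by minimizing a function $h$ of $l$ out of $n$ observations. Chakraborty and Chaudhuri (2005) proposed two searches for such problems. In iteration $k$, each search revises the $l$ chosen indices in turn, guided by weights $g_k(h)$. Their Theorem 2.1 states that the best subset found converges to a global minimum if the weights are sufficiently regular and $\sum_k\exp(-l\Delta_k)=\infty$.

A condition of this form goes back to Geman and Geman (1984); see also Winkler (2003). The exponent $l$ counts the updates needed to walk to an optimum, each at its worst probability. Path lengths enter in the same way in Mitra, Romeo and Sangiovanni-Vincentelli (1986), and in the treatment of general acceptance probabilities by Anily and Federgruen (1987).

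Much more is known for exponential weights with a monotone temperature. Hajek (1988) found an exact criterion for the Metropolis chain in terms of the depths of the local minima. Tsitsiklis (1989), Connors and Kumar (1989), Catoni (1992) and Niemiro and Pokarowski (1995) developed this theory for chains whose transition probabilities behave like fixed powers of one decreasing parameter. For a given $h$ and such weights, these criteria are more precise than any condition on $\Delta_k$ alone. They also suggest the exponent $\lfloor l/2\rfloor$, since a path of $l$ steps that ends at an optimum climbs by at most $\lfloor l/2\rfloor$ times the largest step.

General weights have no such parameter. The functional inequalities of Holley and Stroock (1988) were extended to time-dependent energies by Löwe (1996) and Del Moral and Miclo (1999), under assumptions on how fast the energy changes. The bounds of Moumeni (2024) involve the growth of a non-decreasing normalization of the invariant measures. Summable increments in total variation control neither quantity, because the weights of unlikely states may change by arbitrary factors at every iteration.

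We prove that the exponent $\lfloor l/2\rfloor$ is nevertheless sufficient, and that it is optimal. For the Gibbs search this depends on the summability assumption: without it, the best exponent on the space of all tuples is $l-1$. We also determine the curve joining these two values. To our knowledge, both the halving for general weights and this curve are new. The main step is to cover one half of the way to an optimum by a direct probability bound, and the other half by a Dirichlet form estimate.

## 2 Convergence Of The Probabilistic Search

Let $2\le l<n$ and $m=\lfloor l/2\rfloor$. Chakraborty and Chaudhuri describe their search space as tuples of distinct indices, but their updates range over all $n$ indices and their proof counts $n^l$ states. We therefore treat two cases.

* **Case P.** $\mathcal S=\{1,\dots,n\}^l$, and $h:\mathcal S\to[0,\infty)$ is arbitrary.
* **Case S.** $\mathcal S$ consists of the $l$-tuples of distinct indices, and $h\ge0$ is symmetric, that is, a function of subsets. Repeated indices are never selected.

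Results apply to both cases unless one is specified. The set of global minima is denoted by $H$. The *$r$-line* $L_r(x)$ consists of the points of $\mathcal S$ that agree with $x$ outside coordinate $r$. Two points on a common line are *neighbours*.

### 2.1 The Two Algorithms

Put $\pi_k(x)=g_k\{h(x)\}/\sum_{y\in\mathcal S}g_k\{h(y)\}$. Iteration $k\ge1$ turns $Z_{k-1}$ into $Z_k$ by updating coordinates $r=1,\dots,l$ with kernels $P_{k,r}$ supported on $r$-lines.

Algorithm 1 evaluates $h$ on the whole line and uses
$$P_{k,r}(x,y)=\pi_k(y)/\pi_k\{L_r(x)\},\qquad y\in L_r(x).$$
Algorithm 2 evaluates one uniformly proposed exchange and uses
$$P_{k,r}(x,y)=n^{-1}\min\{1,\pi_k(y)/\pi_k(x)\},\qquad y\in L_r(x),\ y\ne x,$$
with the remaining mass at $x$. Write $P_k=P_{k,1}\cdots P_{k,l}$.

The best point evaluated in the first $k$ iterations is $M_k$, with $M_0=Z_0$. It changes only upon strict improvement, so it is eventually constant. Also, $h(M_k)\le h(Z_j)$ for $j\le k$.

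### 2.2 Convergence Results

Let $v_k=\frac12\sum_x|\pi_k(x)-\pi_{k+1}(x)|$ and $V_N=\sum_{k\le N}v_k$. The regularity conditions of Chakraborty and Chaudhuri are the following. We give the second in the ratio form used in their proof, which implies their stated form.

**Condition 1:** Each $g_k:[0,\infty)\to(0,1)$ is decreasing.

**Condition 2:** $g_k\{h(x)\}/g_k(\min h)\to0$ for every $x\notin H$.

**Condition 3:** $\sum_kv_k<\infty$.

Let $\Delta_k$ be the maximum of $|\log\pi_k(x)-\log\pi_k(y)|$ over neighbours, and $\Omega_k$ its maximum over all pairs. Set
$$\varepsilon_k=\max\{e^{-m\Delta_k},\,e^{-\Omega_k}\}.$$

**Theorem 2.1** *Assume Conditions 1 and 3, and suppose that*
$$\sum_k\exp(-\lfloor l/2\rfloor\Delta_k)=\infty, \tag{2.1}$$
*or more generally that $\sum_k\varepsilon_k=\infty$. Then, for either algorithm and every $Z_0$, $M_k$ converges almost surely to a point of $H$. Moreover, the law of $Z_k$ converges to $\lim_k\pi_k$, which is uniform on $H$ if Condition 2 holds.*

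The theorem follows from a finite-time bound that does not need Condition 3.

**Theorem 2.2** *Assume Condition 1 and put $\kappa=(6l)^{-4}n^{-l-1}$. For either algorithm, every $Z_0$ and every $N$,*
$$P(M_N\notin H)\le\sqrt2\,\exp\Big(-\kappa\sum_{k\le N}\varepsilon_k+2V_N\Big). \tag{2.2}$$
*The same bound holds for the total variation distance between the laws of $Z_N$ from any two initial distributions.*

The statements about the law of $Z_k$, apart from the identification of the limit with the uniform law on $H$, do not use $h$. In Case P they hold for any sequence of positive distributions $\pi_k$. Thus (2.1) also halves the exponent in the Geman–Geman condition for arbitrary time-dependent energies satisfying Condition 3.

As an illustration, take $g_k(x)\propto e^{-T_kx}$ with $T_k$ increasing, and let $\Delta>0$ be the largest difference of $h$ between neighbours. Then $T_k=(m\Delta)^{-1}\log(k+1)$ is admissible. For the slower schedule $T_k=(l\Delta)^{-1}\log(k+1)$, (2.2) gives a failure probability $O(e^{-2\kappa\sqrt N})$, in place of the polynomial bound in Theorem 2.2 of Chakraborty and Chaudhuri. The constant $\kappa$ is very small, so this is a statement about rates and not a practical stopping rule.

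We next show that (2.1) cannot be weakened. Let $i(x)$ be the number of entries of $x$ in $\{1,\dots,l\}$, and let $j(x)=\min\{i(x),l-i(x)\}$. Call $h$ a *two-cluster criterion* if $j(x)<j(y)$ implies $h(x)<h(y)$, and $i=l$ on $H$. One example is $h=j+\frac12\mathbf 1\{i=0\}$.

**Theorem 2.3** *Let $n\ge2l$ and let $h$ be a two-cluster criterion. Let $D_k>0$ be non-decreasing with $\sum_ke^{-mD_k}<\infty$. There are weights satisfying Conditions 1–3, with $\Delta_k\le D_k$, for which either algorithm started at a point with $i=0$ never finds $H$ with positive probability.*

Hence, for $n\ge 2l$ and under Conditions 1–3, a non-decreasing bound $\Delta_k\le D_k$ guarantees convergence for all $h$ if and only if $\sum_ke^{-mD_k}=\infty$. The choice $D_k=c^{-1}\log(k+1)$ rules out every exponent $c<m$ in (2.1).

### 2.3 Irregular Choices of $g_k$

The two algorithms behave differently once Condition 3 is relaxed. For $0\le\alpha\le1$ and $c>0$, consider the following assumption.

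**Condition 4:** $V_N=O(N^\alpha)$, and the set $\{k:\Delta_k\le c^{-1}\log(k+1)\}$ has positive upper density.

The first requirement is Condition 3 when $\alpha=0$, and is void when $\alpha=1$. Define
$$c_\alpha=\max\Big\{\lfloor l/2\rfloor,\ \frac{l-1}{2-\alpha}\Big\}.$$

**Theorem 2.4** (i) *For Algorithm 2, Condition 1 and (2.1) alone imply that $M_k$ converges almost surely to a point of $H$.*

(ii) *For Algorithm 1, the same conclusion holds under Conditions 1 and 4 if $c>c_\alpha$.*

(iii) *In Case P with $n\ge2l$, let $c<c_\alpha$. There are $h$, $Z_0$ and weights satisfying Conditions 1, 2 and 4 for which Algorithm 1 never finds $H$ with positive probability.*

For $\alpha=1$, the examples in (iii) satisfy $\sum_ke^{-c\Delta_k}=\infty$ with $c$ arbitrarily close to $l-1$. Conversely, $\sum_ke^{-(l-1)\Delta_k}=\infty$ always suffices for Algorithm 1, because $l-1$ suitable updates lead to a line through an optimum. We do not settle the boundary $c=c_\alpha$ in general.

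## 3 Consequences For Two Robust Procedures

### 3.1 Tukey's Half-space Depth

Let $d\ge3$, $n\ge d$ and $x,X_1,\dots,X_n\in\mathbb R^d$. Assume that any $d$ of the vectors $X_i-x$ are linearly independent. A subset of $l=d-1$ observations spans a hyperplane with $x$. Let $h^*$ be the absolute difference between the numbers of observations on its two sides. The criterion used by Chakraborty and Chaudhuri for the depth of $x$ is $h=(n+d-1-h^*)/(2n)$, and we take it in Case S.

**Corollary 3.1** *For this criterion and weights satisfying Conditions 1 and 3, the conclusions of Theorem 2.1 hold whenever $\sum_ke^{-\Delta_k}=\infty$.*

The exponent thus drops from $d-1$ to $1$. Since $h$ varies by at most $1/2$, the weights $g_k(u)\propto(k+1)^{-2u}$ work in every dimension $d\ge3$.

### 3.2 Minimum Covariance Determinant

Theorem 2.3 applies to a standard robust criterion. Take univariate data with $n\ge2l$, where $X_t=\eta^2t$ for $t\le l$ and $X_t=1+\eta t$ for $t>l$. In Case S, let $h$ be the variance of the chosen subset, with divisor $l$.

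As $\eta\downarrow0$, $h$ tends to $j(l-j)/l^2$, which is strictly increasing in $j\le m$. The subset with $i=l$ has variance $O(\eta^4)$, while those with $i=0$ have variance of order $\eta^2$. So $h$ is a two-cluster criterion for small $\eta$. For subsets of at most half the sample, the exponent $\lfloor l/2\rfloor$ is therefore optimal already for the univariate MCD problem.

## A APPENDIX: PROOFS

We use three known devices. The loss of a quadratic functional under a Markov kernel serves as a Lyapunov decrement, as in Touri and Nedić (2014). We run it backwards in time, as in Dembo, Huang and Zheng (2019) and Moumeni (2024). We compare values along paths, as in Diaconis and Stroock (1991). What we add is the combination with a supremum norm bound for the first half of an iteration, and a logarithmic version for Theorem 2.4.

When $k$ is fixed, we drop it from $\pi_k,\Delta_k,\Omega_k,\varepsilon_k$, and write $K_r=P_{k,r}$ and $K=P_k$. Each $K_r$ is reversible for $\pi$. A *top* of a line is a point $o$ maximizing $\pi$ on it. In Algorithm 2 the holding probability is at least $1/n$. Hence, for both algorithms and all $x,y$ on an $r$-line with top $o$,
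$$K_r(x,y)\ge\frac{\pi(y)}{n\,\pi(o)}\ge\frac{e^{-\Delta}}n. \tag{A.1}$$

If $\omega_k(x)=g_k\{h(x)\}/g_k(\min h)$, then $\sum_x\omega_k(x)\ge1$, and so
$$v_k\le\sum_x|\omega_k(x)-\omega_{k+1}(x)|. \tag{A.2}$$
In particular, Condition 3 holds if every $\omega_k(x)$ is non-increasing in $k$.

Fix a point $z$ maximizing $\pi$, so that $\pi(z)\ge n^{-l}$. Under Condition 1 we take $z\in H$. Given $x$, put $z'=z$ in Case P. In Case S, let $z'$ be a rearrangement of $z$ that agrees with $x$ wherever $x$ has an entry of $z$. The *direct path* from $x$ is
$$x^r=(z'_1,\dots,z'_r,x_{r+1},\dots,x_l),\qquad 0\le r\le l.$$
It lies in $\mathcal S$. Indeed, in Case S, $z'_s=x_t$ forces $z'_t=x_t$, and hence $s=t$. The points $x^{r-1}$ and $x^r$ share an $r$-line, $\pi(x^l)=\pi(z)$, and
$$\pi(x^r)\ge e^{-(l-r)\Delta}\pi(z). \tag{A.3}$$

**Lemma A.1** *Let $B=\{y:\pi(y)\ge\varepsilon\pi(z)\}$. For every $x$ there are $r\in\{0,\dots,l\}$ and a point $y$ such that $(K_1\cdots K_r)(x,y)\ge n^{-l}\varepsilon$, and $y$ is joined to $z$ by a path of fewer than $4l$ steps between neighbours in $B$.*

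**Proof:** In Case S, two entries $u,u'$ of a rearrangement of $z$ can be transposed using an index $e$ absent from $z$:
$$(u,u')\to(e,u')\to(e,u)\to(u',u).$$
Each intermediate point is a neighbour of a rearrangement of $z$, and so lies in $B$ because $m\ge1$. Thus, in both cases, $z'$ is joined to $z$ within $B$ in at most $3(l-1)$ steps.

If $\varepsilon=e^{-\Omega}$, then $B=\mathcal S$. Take $r=0$ and $y=x$, and use the direct path.

Otherwise $\varepsilon=e^{-m\Delta}$. Take $r=l-m$, and let $y$ be a top of the $r$-line containing $x^{r-1}$ and $x^r$. By (A.1), the probability of following the direct path for $r-1$ updates and then moving to $y$ is at least $n^{-r}e^{-(l-m-1)\Delta}$. This is at least $n^{-l}\varepsilon$, since $l-m-1\le m$. By (A.3), the path $y,x^r,\dots,x^l$ lies in $B$, and it has at most $l$ steps. □

**Lemma A.2** *Put $p=4\kappa\varepsilon$ and $\mathcal E(f)=\pi(f^2)-\pi\{(Kf)^2\}$. For every real function $f$,*
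$$\max Kf\le(1-p)\max f+p\big\{f(z)+\sqrt{\mathcal E(f)/p}\big\}. \tag{A.4}$$

**Proof:** Let $f_l=f$ and $f_{r-1}=K_rf_r$, so that $f_0=Kf$. By stationarity,
$$\mathcal E(f)=\sum_{r=1}^l\sum_{x,y}\pi(x)K_r(x,y)\{f_r(y)-f_{r-1}(x)\}^2.$$
Put $\theta=\{n^{l+1}\mathcal E(f)/\varepsilon\}^{1/2}$. Let $y,y'\in B$ lie on an $r$-line with top $o$, where $y=y'$ is allowed. By (A.1), each of the pairs $(y,o)$, $(o,o)$ and $(o,y')$ has weight at least $\varepsilon n^{-l-1}$ in the $r$-th sum. Therefore each of
$$|f_{r-1}(y)-f_r(o)|,\qquad|f_r(o)-f_{r-1}(o)|,\qquad|f_{r-1}(o)-f_r(y')|$$
is at most $\theta$. Consequently,
$$|f_{r-1}(y)-f_r(y')|\le3\theta. \tag{A.5}$$

Given $x$, take $r$, $y$ and the path from Lemma A.1. One use of (A.5) crosses an edge of the path. At most $l$ uses with $y=y'$ change the subscript of $f$ as required at a vertex. So at most $4l(l+1)\le6l^2$ uses give
$$|f_r(y)-f(z)|\le18l^2\theta=\sqrt{\mathcal E(f)/p}.$$
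Finally, $Kf=K_1\cdots K_rf_r$, $f_r\le\max f$, and $(K_1\cdots K_r)(x,y)\ge p$. Hence $Kf(x)\le(1-p)\max f+pf_r(y)$, which proves (A.4). □

**Proof of Theorem 2.2:** Let $p_k=4\kappa\varepsilon_k$. For $f\ge0$, put $A(f)=\max f$ and $\Phi_k(f)=A(f)^2+\pi_k(f^2)$. If $f$ vanishes on $H$, then (A.4) and convexity of the square give
$$A(P_kf)^2\le(1-p_k)A(f)^2+\mathcal E(f). \tag{A.6}$$
Add $\pi_k\{(P_kf)^2\}$ to both sides and use $\Phi_k(f)\le2A(f)^2$. This yields
$$\Phi_k(P_kf)\le(1-p_k/2)\Phi_k(f)\le(1-p_k/2)(1+4v_k)\Phi_{k+1}(f). \tag{A.7}$$

Define $u_N=\mathbf 1_{H^c}$ and $u_{k-1}=\mathbf 1_{H^c}P_ku_k$. Then $u_0(x)$ is the probability that $Z_0,\dots,Z_N$ all avoid $H$ when $Z_0=x$. Multiplication by $\mathbf 1_{H^c}$ cannot increase $\Phi_k$, and $\Phi_{N+1}(u_N)\le2$. Iterating (A.7) gives
$$A(u_0)^2\le2\exp\Big(-\tfrac12\sum_{k\le N}p_k+4V_N\Big),$$
and (2.2) follows.

For the second statement, redefine $A(f)=(\max f-\min f)/2$ and $\Phi_k(f)=A(f)^2+\operatorname{Var}_{\pi_k}f$. Averaging (A.4) for $f$ and $-f$ cancels $f(z)$, so (A.6) now holds for all $f$. We also have
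$$\mathcal E(f)=\operatorname{Var}_{\pi_k}f-\operatorname{Var}_{\pi_k}P_kf,\qquad \operatorname{Var}_{\pi_k}f\le A(f)^2,$$
$$\operatorname{Var}_{\pi_k}f\le\pi_k\{(f-\pi_{k+1}f)^2\}\le\operatorname{Var}_{\pi_{k+1}}f+4v_kA(f)^2.$$
Thus (A.7) holds again. An indicator function $f$ has $\Phi_{N+1}(f)\le1/2$. Iteration bounds $2A(P_1\cdots P_Nf)$ by the right side of (2.2), as required. □

**Proof of Theorem 2.1:** By (2.2), $P(M_N\notin H)\to0$. Since $M_N$ is eventually constant, the first assertion follows.

Condition 3 implies that $\pi_k$ has a limit $\pi_\infty$. The last step is the usual passage from weak to strong ergodicity (Isaacson and Madsen 1976). Fix $j$. By Theorem 2.2 applied from iteration $j$, the distance between the law of $Z_N$ and $\pi_jP_j\cdots P_N$ tends to zero. By stationarity and the triangle inequality, the latter is within $\sum_{k\ge j}v_k$ of $\pi_\infty$. Now let $j\to\infty$. Under Condition 2, $\omega_k\to\mathbf 1_H$, so $\pi_\infty$ is uniform on $H$. □

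**Proof of Theorem 2.3:** Choose $0=t_0<t_1<\cdots$ with gaps at least $1$ such that
$$\sum_{k:D_k\ge t_\nu}e^{-mD_k}\le e^{-2m\nu},\qquad\nu\ge1.$$
Let $\sigma$ be the piecewise linear function with $\sigma(t_\nu)=\nu$. Put $s_k=\sigma(D_k)$ and $q_k=e^{-(D_k-s_k)}$. Both $s_k$ and $D_k-s_k$ are non-negative and non-decreasing, and $0<s_k\to\infty$. Grouping the $k$ according to $t_\nu\le D_k<t_{\nu+1}$ shows that $\sum_kq_k^m<\infty$.

Let $\phi(u)=\max\{j(y):h(y)\le u\}$, with the empty maximum equal to $0$. Then $\phi$ is non-decreasing and $\phi\{h(y)\}=j(y)$. Define
$$g_k(u)=\exp\{-1-(D_k-s_k)\phi(u)-s_ku/\max h\}.$$
Since $j$ changes by at most $1$ between neighbours, $\Delta_k\le D_k$. Each $\omega_k(y)$ is non-increasing in $k$, and tends to zero off $H$. So Conditions 1–3 hold.

Call the indices $1,\dots,l$ *marked*, and consider an update from a point with $i\le m-1$. An unmarked choice is available because $n\ge2l$. Every marked choice has a value of $j$ one greater than every unmarked choice, and therefore a smaller weight, by a factor at most $q_k$. This has two consequences.

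* Every top of the line is unmarked. By (A.1), the new entry is marked with probability at most $1-1/n$.
* If the old entry is unmarked, the new one is marked with probability at most $lq_k$. This follows from $K_r(x,y)\le\pi(y)/\pi(x)$.

Start iteration $k_0$ at a point with $i=0$. Use independent uniform variables $U_{k,r}$, making the new entry marked exactly when $U_{k,r}$ is below the conditional probability of that event. Let $E_{k,r}$ be the event that, for some $t\in[k_0,k]$, we have $U_{t,r}<lq_t$ and $U_{t',r}<1-1/n$ for all $t<t'\le k$. Then
$$P(E_{k,r})\le e_k:=\sum_{t=k_0}^klq_t(1-1/n)^{k-t}.$$

If $i$ first reaches $m$ during iteration $k$, then $E_{k-1,r}\cup E_{k,r}$ occurs for $m$ values of $r$. These events are independent across $r$. By Minkowski's inequality, the probability that $i$ ever reaches $m$ is at most
$$\binom lm\sum_{k\ge k_0}(e_{k-1}+e_k)^m\le\binom lm(2ln)^m\sum_{k\ge k_0}q_k^m,$$
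which is less than $1$ for large $k_0$. With positive probability, the search stays at $Z_0$ until iteration $k_0$. Hence, with positive probability, $i\le m-1$ for ever. Every evaluated point then has $i\le m<l$, and is outside $H$. □

**Proof of Theorem 2.4(i):** Along the direct path, put $a_r=\log\pi(x^{r-1})-\log\pi(x^r)$. Then $|a_r|\le\Delta$ and $\sum_ra_r\le0$, so $\sum_ra_r^+\le\sum_ra_r^-$. One of these two sums has at most $m$ non-zero terms. Hence $\sum_ra_r^+\le m\Delta$.

Algorithm 2 follows the path with probability at least $n^{-l}\exp(-\sum_ra_r^+)$, and $x^l\in H$. Thus $P(M_N\notin H)\le\prod_{k\le N}(1-n^{-l}e^{-m\Delta_k})$, which tends to zero. □

**Proof of Theorem 2.4(ii):** Put $b=\min\{m,c(1-\alpha)\}$. From $c>c_\alpha$ we get
$$0\le b\le m<c,\qquad l-1-b<c. \tag{A.8}$$
For a horizon $N$, let $q=N^{-1/c}$ and $\delta=q^{c-b}$. Then $V_N=O(1/\delta)$ and $1/\delta=Nq^b$.

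Suppose that, from some starting point, $Z_k$ avoids $H$ for ever with probability $\eta>0$. Define $w_N=\mathbf 1_H$, $w_{k-1}=\max(\mathbf 1_H,P_kw_k)$ and $\mu_k=\min w_k$. These are hitting probabilities up to time $N$, and
$$0\le\mu_N\le\cdots\le\mu_0\le1-\eta.$$
The function $F_k=w_k-\mu_k+\delta$ takes values in $[\delta,2]$, and is at least $\eta$ on $H$. Put
$$G_k=\pi_k(\log P_kF_k-\log F_k),$$
which is non-negative by Jensen's inequality. Since $P_kF_k\le F_{k-1}+\mu_{k-1}-\mu_k$,
$$\log P_kF_k\le\log F_{k-1}+(\mu_{k-1}-\mu_k)/\delta.$$
Summation by parts gives
$$\sum_{k=1}^NG_k\le(1+V_N)\log(2/\delta)+1/\delta=O(Nq^b\log N).$$

Let $t=q^b\log^2N$, and call $k\le N$ *good* if $G_k\le t$ and $e^{-\Delta_k}\ge q$. Only $o(N)$ values of $k$ have $G_k>t$. By Condition 4, there is $\beta>0$ such that at least $\beta N$ values are good for infinitely many $N$.

Fix a good $k$, and let $f_l=F_k$ and $f_{r-1}=K_rf_r$. For Algorithm 1, $f_{r-1}$ is the conditional mean of $f_r$ on each $r$-line. Thus it is constant on these lines, and $\pi(f_r/f_{r-1})=1$. With $\psi(s)=s-1-\log s\ge\max(0,s/2-1)$, we obtain
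$$G_k=\sum_{r=1}^l\pi\{\psi(f_r/f_{r-1})\}.$$
Along the direct path from any $x$, it follows that
$$f_r(x^r)\le2\{1+t/\pi(x^r)\}\,f_{r-1}(x^{r-1}).$$

Let $\nu=\lceil b\rceil\le m$ and $r_0=l-\nu-1\ge0$. Apply the last inequality for $r=l,\dots,l-\nu$, using (A.3) and $f_l(x^l)\ge\eta$. Then
$$f_{r_0}(x^{r_0})\ge\eta\prod_{i=0}^{\nu}\frac1{2(1+n^lq^{b-i}\log^2N)}\ge q^{\nu-b}N^{-o(1)},$$
uniformly in $x$ and in good $k$. Because $\nu<c$, the right side exceeds $2\delta$ for large $N$.

Now $f_{r_0}-\delta\ge0$. By (A.1), the first $r_0$ updates follow the direct path with probability at least $(q/n)^{r_0}$. Therefore
$$P_kw_k(x)-\mu_k=f_0(x)-\delta\ge(q/n)^{r_0}\{f_{r_0}(x^{r_0})-\delta\}\ge q^{l-1-b}N^{-o(1)}.$$
Minimizing over $x$ gives $\mu_{k-1}-\mu_k\ge N^{-(l-1-b)/c-o(1)}$ for each good $k$. By (A.8), the sum of $\beta N$ such increments tends to infinity. This contradicts $\mu_0\le1$. □

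**Proof of Theorem 2.4(iii):** For $c<m$, apply Theorem 2.3 with $D_k=c^{-1}\log(k+1)$. We may therefore assume that $c<(l-1)/(2-\alpha)$.

*The criterion.* Choose a non-integer $b$ with $c(1-\alpha)<b<l-1-c$. Put $a=\lfloor b\rfloor$ and $s=l-a-2\ge0$. Choose $\epsilon>0$ so small that, with $c'=c(1+\epsilon)$,
$$\epsilon<a+1-b,\qquad b>c'(1-\alpha),\qquad l-1-b-l\epsilon>c'. \tag{A.9}$$
Relabel the indices as $0,\dots,n-1$, noting that $n\ge4$. Let $\chi(y)=1$ if $y\neq\mathbf 0$, the last non-zero entry of $y$ is at least $2$, and $(y_1,y_l)\ne(2,3)$. Otherwise let $\chi(y)=0$. Define
$$h^0(y)=b+\chi(y)+\frac{\epsilon}{nl}\sum_ry_r,\qquad\rho(y)=\#\{r:y_r\ne3\},\qquad h=\min(h^0,\rho).$$
Then $H=\{(3,\dots,3)\}$, and $h$ changes by at most $1+\epsilon$ between neighbours. By (A.9), $h=h^0$ at points with at most $s$ threes. At points with at most $s+1$ threes, $\rho\ge a+1>b+\epsilon$ and $h\ge b$.

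*The weights.* Let $T_k=\log(k+1)/c'$. Call iteration $k$ *warm* if $k\equiv1\pmod3$, and *cold* otherwise. Put
$$g_k(u)=\exp\{-1-T_ku-k(u-b)^+\mathbf 1(k\text{ is cold})\}.$$
Conditions 1 and 2 hold, and $\Delta_k\le c^{-1}\log(k+1)$ for warm $k$. If $h(y)\le b$, then $\omega_k(y)$ is non-increasing in $k$. Otherwise $\omega_k(y)\le(k+1)^{-b/c'}$. By (A.2) and (A.9), $V_N=O(N^\alpha)$. So Condition 4 holds.

*A warm iteration from $\mathbf 0$.* Call an update an *error* if its outcome has $\chi=1$. Writing a $3$ is an error, except at position $l$ when $y_1=2$. In that case the first update was an error that wrote no $3$. So the number of threes never exceeds the number of errors.

Choosing the entry $1$ always gives $h<b+\epsilon$, whereas the $i$-th error gives $h\ge\min(b+1,l-i)$. A given update is therefore the $i$-th error with conditional probability at most
$$n\exp[-T_k\{\min(1,l-i-b)-\epsilon\}].$$
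Since $\sum_{i=1}^{s+1}\min(1,l-i-b)=l-1-b$, the probability of more than $s$ errors is at most
$$(2n)^l(k+1)^{-(l-1-b-l\epsilon)/c'}, \tag{A.10}$$
and this is summable by (A.9).

*The next two cold iterations.* Suppose that the warm iteration made at most $s$ errors and ended at $y$. First follow the rule that moves to the minimizer of $h^0$ on each line.

* If $y_l\ne3$, this rule writes $0$ in every position and ends at $\mathbf 0$. Indeed, at each update either a later entry is non-zero and $\chi$ is constant on the line, or the line contains $\mathbf 0$.
* If $y_l=3$, it writes $2$ in the first position, $0$ in the middle positions and $1$ in the last. Every outcome has $\chi=0$.

In both cases, a second iteration of the rule ends at $\mathbf 0$, with $\chi=0$ throughout. All these minimizers are unique, and no $3$ is written. Hence points on the lines visited have at most $s+1$ threes.

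We claim that each of these minimizers $o$ is also the unique minimizer of $h$ on its line. If $\chi(o)=0$, this follows from $h^0(o)<b+\epsilon<\rho$ on the line. If $\chi(o)=1$, then $y_l\ne3$ and $\chi(y)=1$. The last warm update was then an error that wrote no $3$, while every $3$ in $y$ was an error. So $y$ has at most $s-1$ threes, and $h=h^0$ on the whole line. This proves the claim.

Since $h\ge b$ on these lines, a cold iteration $k$ departs from the rule with probability $O(e^{-\gamma k})$. Here $\gamma>0$ is the smallest gap between distinct values of $h$.

*Conclusion.* Outside events whose probabilities are summable in $k$, each block of three iterations started at $\mathbf 0$ returns to $\mathbf 0$. It evaluates only points with at most $s+1<l$ threes. Take $Z_0=\mathbf 0$. With positive probability, the search stays there until the remaining sum of these probabilities is below $1$. Hence $H$ is never found with positive probability. □

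**Proof of Corollary 3.1:** Fix $d-2$ indices, and project the other vectors $X_i-x$ onto the plane orthogonal to the span of the fixed ones. The projections are non-zero and pairwise linearly independent. Rotate an oriented line through the origin, starting at one of them. At each projected vector that it meets, record the signed difference between the numbers of vectors on its two sides.

Successive records differ by $0$ or $\pm2$, and a half turn reverses the sign. So some record has absolute value at most $1$. For every subset, $h^*$ has the parity of $n-d+1$, so this record gives the least possible $h^*$.

Thus every line of $\mathcal S$ contains a global maximum of $h$. Applying this to a line through a global minimum gives $\Delta_k=\Omega_k$. Hence $\varepsilon_k=e^{-\Delta_k}$, and Theorem 2.1 applies. □
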